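\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amssymb, amsthm}
\usepackage{amsmath}
\usepackage{hyperref}

\newtheorem{cor}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pw}{\mathrm{pw}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cO}{\mathcal{O}}

\title{Minimum Entropy Orientations of Weighted Graphs\\ of Small Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy

\maketitle

\begin{abstract}
We show that the minimum entropy orientation problem, with edge multiplicities written in binary, is NP-hard on graphs of treewidth $2$. On graphs of fixed pathwidth $k$ it can be solved to any prescribed precision in time $2^{O((\log N)^{\lceil k/2\rceil+1})}$, where $N$ is the length of the input, precision included. Under the Exponential Time Hypothesis, time $2^{o((\log N)^{\lfloor k/2\rfloor-1})}$ is impossible for every $k\ge 6$. When the $m$ edges are listed one by one, the same hypothesis excludes time $f(k)\,m^{o(k)}$ on planar multigraphs of pathwidth $k$.
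\end{abstract}

{\noindent {\bf Keywords:}
Entropy; Exponential Time Hypothesis; Graph orientation; Pathwidth; Treewidth
}

\section{Introduction}

A {\em weighted graph} is a finite simple graph $G=(V,E)$ with a positive integer weight on each edge. We write $n$ for its number of vertices and $m$ for its total weight. In an orientation of $G$, the {\em in-degree} $\rho(v)$ is the total weight of the arcs entering $v$. The {\em entropy} of the orientation is
$$
-\sum_{v\in V}\frac{\rho(v)}{m}\log\frac{\rho(v)}{m}\;=\;\log m-\frac1m\sum_{v\in V}\rho(v)\log\rho(v),
$$
with logarithms in base $2$ and $0\log 0=0$. Let $\OPT(G)$ be the least entropy of an orientation.

The {\em minimum entropy orientation} problem (MINEO) of Cardinal, Fiorini and Joret~\cite{CFJ08} asks for an orientation of least entropy in a multigraph. By strict concavity, an optimal orientation gives the same direction to parallel edges, so weights are just a compact way of writing multiplicities. In the weighted problem (WMINEO), the input is a weighted graph $G$ and a rational $\varepsilon>0$, with all numbers in binary. The task is to find an orientation of entropy at most $\OPT(G)+\varepsilon$. We denote the input length by $N$. The precision $\varepsilon$, which may be exponentially small, spares us the exact comparison of sums of logarithms. Our lower bounds hold a fortiori for exact algorithms.

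MINEO is a special case of the minimum entropy set cover problem of Halperin and Karp~\cite{HK05}. Cardinal {\em et al.}~\cite{CFJ08} approximated it within one bit and proved it NP-hard on planar graphs; see also the survey~\cite{CFJ12}. Approximation algorithms were later given for a submodular generalization~\cite{BI14} and for a variant arising in graph compression~\cite{INNW26}.

We ask how far below planarity the hardness theorem extends. For multigraphs of treewidth $k$, dynamic programming over the partial in-degrees in a bag takes time $m^{O(k)}$. This is only pseudo-polynomial for weighted graphs. We know of no earlier lower bound for either version in terms of treewidth or pathwidth. Such bounds are known for the opposite goal of balancing weighted in-degrees~\cite{S11}; see~\cite{BM25} for recent work on balanced orientations. But a balancing objective forces sums of weights to hit a target, whereas entropy pushes them to extremes, so it is not clear that entropy can express arithmetic at all.

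In Section~\ref{sec-hardness} we prove that WMINEO is NP-hard on graphs of treewidth $2$. We then derive two lower bounds from the Exponential Time Hypothesis (ETH). For each fixed $k\ge6$, WMINEO cannot be solved in time $2^{o((\log N)^{\lfloor k/2\rfloor-1})}$ on graphs of pathwidth $k$. For MINEO itself, the exponent of the $m^{O(k)}$ algorithm is optimal up to a constant factor, even on planar multigraphs of pathwidth $k$.

Section~\ref{sec-algo} shows that there is little room for improvement. WMINEO is polynomial on forests and on graphs of bounded treedepth, and for fixed pathwidth $k$ it can be solved in time $2^{O((\log N)^{\lceil k/2\rceil+1})}$. Under ETH, its complexity at fixed pathwidth $k$ is therefore
$$
2^{(\log N)^{k/2\pm O(1)}},
$$
and for $k\geq 6$ it is neither polynomial nor NP-hard.

We finish with some related work on other problems. Belmonte {\em et al.}~\cite{BKLMO22} showed that Grundy coloring is fixed-parameter tractable for pathwidth and W[1]-hard for treewidth. They remark that problems that are hard for constant treewidth generally stay hard for constant pathwidth. Under ETH, WMINEO is an exception. Del Pia and Khajavirad~\cite{DK26} proved that box-constrained quadratic programming is strongly NP-hard at treewidth $2$. We also pass through quadratic programs, but only ones without products of two distinct continuous variables are of use to us. Our pathwidth bounds are inspired by the $n^{\Theta(\log n)}$ bound on the number of parametric shortest paths, due to Gusfield~\cite{G80} and Carstensen~\cite{C83}, and by the proof of its lower half given by Mulmuley and Shah~\cite{MS01}.

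\section{Hardness}
\label{sec-hardness}

Our reductions begin with a quadratic program whose variables range over large sets of integers. We shrink these sets in rounds, keeping control of the underlying graph, and finally turn the program into an instance of WMINEO.

Let $[M]:=\{0,\dots,M-1\}$. A polynomial is {\em admissible} if it has degree at most $2$, its coefficients are integers, and every product of two distinct variables has an even coefficient. Let $\Gamma$ be a graph without isolated vertices. A {\em program on $\Gamma$} is an admissible polynomial $F$ whose variables are the vertices of $\Gamma$, subject to the following rules.
\begin{itemize}
\item Each variable is either {\em real}, or {\em discrete} with a domain $[M]$ for some $M\ge2$.
\item Two distinct variables are multiplied only if they are adjacent.
\item No two real variables are adjacent. The terms containing a real variable $h$ are $h^2-2h\ell_h$, where $\ell_h$ is a linear form in the neighbors of $h$.
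\end{itemize}
The {\em value} of $F$ is its minimum. Its {\em magnitude} $|F|$ is the maximum of the number of variables, the domain sizes and the absolute values of the coefficients.

A program is {\em bipartite} if no two discrete variables are adjacent. Any program can be made bipartite by {\em subdivision}. For each edge $zz'$ between discrete variables, carrying the term $2azz'$, we create a real variable $h$ and add $(h-z+az')^2$. This cancels the term and keeps the value. In $\Gamma$, it subdivides the edge $zz'$.

\begin{lemma}
\label{lem-binary}
Let $F$ be a bipartite program on $\Gamma$ in which all domains are $\{0,1\}$. In polynomial time one can construct an instance $(G,\varepsilon)$ of WMINEO, with $m,1/\varepsilon\le|F|^{O(1)}$, such that any solution yields the value of $F$. The graph $G$ arises from $\Gamma$ by replacing each discrete variable $x$ with an edge $x^0x^1$, joining each neighbor of $x$ to at most one of $x^0,x^1$, and then attaching a leaf to every vertex.
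\end{lemma}
\begin{proof}
Write $\ell_h=\sum_x a_{hx}x$. After minimizing over the real variables and using $x^2=x$, we are left with maximizing
$$
\Phi:=\sum_h\ell_h^2-\sum_x\gamma_xx
$$
for certain integers $\gamma_x$. Put $U:=1+\sum|a_{hx}|+\sum|\gamma_x|$ and $K:=8U$.

We first build a graph $G_0$ without the leaves. Join $h$ by a {\em light} edge of weight $|a_{hx}|$ to $x^0$ if $a_{hx}>0$, and to $x^1$ if $a_{hx}<0$. For a given $x$, let $d_i$ be the total weight of the light edges at $x^i$, and give the {\em heavy} edge $x^0x^1$ weight $K-d_1$. Define offsets
$$
b(h):=\sum_x\min\{a_{hx},0\},\qquad b(x^0):=-\frac{K-d_1+d_0}{2},\qquad b(x^1):=-\frac K2-\frac{\gamma_x}{2K},
$$
and call $\sigma(v):=\rho(v)+b(v)$ the {\em load} of $v$ in an orientation of $G_0$.

In every orientation we have $|\sigma(h)|\le U$, the head of a heavy edge has load at least $2U$, and its tail has load at most $-2U$. Reversing an arc whose tail has a larger load than its head increases $\sum_v\sigma(v)^2$. Hence, when this sum is maximum, light edges point toward the heads of heavy edges and away from their tails. Orientations with this property correspond to assignments, where $x=i$ if $x^i$ is the head of $x^0x^1$. They satisfy
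$$
\sigma(h)=\ell_h,\qquad \sigma(x^0)^2+\sigma(x^1)^2=b(x^0)^2+b(x^1)^2-\gamma_xx.
$$
So an orientation maximizing $\sum_v\sigma(v)^2$ gives a maximizer of $\Phi$.

Multiply all weights and offsets by $2K$, which makes the loads integers. Let $G_0$ have $n_0$ vertices, let $R\le|F|^{O(1)}$ be a positive integer bounding all offsets and loads in absolute value, and put $D:=8n_0R^3$. Obtain $G$ by attaching to each vertex $v$ a pendant edge of weight $D+b(v)$.

Turning a pendant edge away from its leaf merges two probabilities and does not increase the entropy. We may thus assume that all pendant edges are oriented in this way, so that $v$ has in-degree $D+\sigma(v)$ in $G$. By Taylor's formula,
$$
\Big|(D+\sigma)\ln(D+\sigma)-D\ln D-(1+\ln D)\sigma-\frac{\sigma^2}{2D}\Big|\le\frac{R^3}{D^2}=\frac1{8n_0D}
\qquad\text{for }|\sigma|\le R.
$$
The sum of the loads does not depend on the orientation. Therefore the entropy, multiplied by $m\ln2$, equals a constant minus $\frac1{2D}\sum_v\sigma(v)^2$, up to an error of at most $\frac1{8D}$. As $\sum_v\sigma(v)^2$ is an integer, every such orientation within $\varepsilon:=1/(4Dm)$ of $\OPT(G)$ maximizes it.
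\end{proof}

To shrink a domain, we store the discrete variable in a real one and let each neighbor read it through its own gadget. A {\em decoder} for $[M]$ consists of a real variable $y$, a vector $x$ of discrete variables, an integer linear form $Z(x)$, and admissible polynomials $S(x)$ and
$$
P(y,x)=Cy^2-2yL(x)+Q(x),
$$
where $C\ge1$ and $L$ is a linear form. We require an injection $c:[M]\to\mathbb Z$ and a set of {\em valid} assignments of $x$ such that:
\begin{itemize}
\item[(D1)] $Z$ maps the valid assignments onto $[M]$, and every valid $x$ satisfies $S(x)=Z(x)^2$ and $P(y,x)=C\big(y-c(Z(x))\big)^2$ for all $y$;
\item[(D2)] if $x$ is not valid, then $P(y,x)\ge1$ for all $y$.
\end{itemize}
The {\em graph} of the decoder has the variables and an extra vertex $\omega$ as its vertices. We join $y$ to all discrete variables, and $\omega$ to those occurring in $Z$. We join two discrete variables if their product occurs in $Q$ or $S$. The magnitude of a decoder is defined as for programs.

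\begin{lemma}
\label{lem-subst}
Let $F$ be a bipartite program on $\Gamma$, and suppose that decoders are given for the domains of some of its discrete variables. In polynomial time one can construct a program with the same value, whose magnitude is bounded by a fixed polynomial in the largest magnitude of $F$ and the decoders. Its graph is obtained by making each chosen variable $z$ real, and replacing each edge $zh$ with a copy of the graph of the decoder of $z$, where $y$ is identified with $z$ and $\omega$ with $h$.
\end{lemma}
\begin{proof}
Let $z$ be a chosen variable, with neighbors $h_1,\dots,h_d$. Take one real variable $y$ and $d$ copies $x^{(1)},\dots,x^{(d)}$ of the discrete variables of its decoder. In $F$, replace the monomials $zh_i$, $z$ and $z^2$ with $Z(x^{(i)})h_i$, $Z(x^{(1)})$ and $S(x^{(1)})$, respectively. Do this for all chosen variables. For every assignment of the discrete variables, the minimum of the resulting polynomial over the old real variables lies in $[-R,R]$, for a polynomially bounded integer $R\ge1$. Put $\kappa:=3R$, and add for each chosen $z$ the penalty
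$$
Cd\kappa^2\sum_{i=1}^dP(y,x^{(i)}).
$$
In terms of $y':=Cd\kappa y$, the terms containing $y$ are $y'^2-2\kappa y'\sum_iL(x^{(i)})$. We thus obtain a program on the stated graph.

If the copies $x^{(i)}$ are all valid and have the same image under $Z$, then the minimum of $\sum_iP(y,x^{(i)})$ over $y$ is $0$. Otherwise it is at least $1/2$, by (D2) or by the injectivity of $c$, and the penalty exceeds $2R$. So all penalties vanish at an optimum. By (D1), the assignments with vanishing penalties give exactly the values taken by $F$.
\end{proof}

We shall use the following fact about pathwidth.
\begin{itemize}
\item[$(*)$] Suppose that $\Gamma'$ arises from $\Gamma$ by deleting edges and adding pairwise disjoint, non-adjacent paths on new vertices, each attached only to the ends of one edge of $\Gamma$. Then $\pw(\Gamma')\le\pw(\Gamma)+2$.
\end{itemize}
Indeed, for each path we can repeat a bag containing the edge, and sweep the path through the repeated bags two vertices at a time.

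\begin{lemma}
\label{lem-final}
Let $F$ be a bipartite program on $\Gamma$. In time polynomial in the encoding length of $F$ and its largest domain size, one can construct an instance $(G,\varepsilon)$ of WMINEO, with $m,1/\varepsilon\le|F|^{O(1)}$, such that any solution yields the value of $F$. Moreover, $\pw(G)\le\pw(\Gamma)+2$. If $\Gamma$ is planar, or has treewidth at most $2$, then the same holds for $G$.
\end{lemma}
\begin{proof}
For the domain $[M]$, take binary variables $x_1,\dots,x_{M-1}$ and put
$$
Z:=\sum_ix_i,\qquad S:=\sum_i(2i-1)x_i,\qquad P:=y^2-2yZ+S=(y-Z)^2+S-Z^2.
$$
Call $x$ valid if its ones precede its zeros. The integer $S-Z^2$ is zero for valid $x$ and positive otherwise, so this is a decoder. Apply Lemma~\ref{lem-subst} to all discrete variables. This replaces each edge of $\Gamma$ with parallel paths of length two, and the program stays bipartite.

Now apply Lemma~\ref{lem-binary}. Each of these paths becomes a subgraph of a path with pendant trees, which preserves both planarity and treewidth at most $2$. The components of $G-V(\Gamma)$ are single leaves and paths of the form leaf, $x^0$, $x^1$, leaf. Hence $(*)$ applies.
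\end{proof}

We reduce from $1$-in-$3$ Satisfiability without negations, with $q$ variables and at most $q$ clauses. This problem is NP-complete~\cite{S78}. ETH asserts that for some $\delta>0$, 3-SAT with $q$ variables has no $O(2^{\delta q})$-time algorithm. By the sparsification lemma~\cite{IPZ01} and the usual linear-size reduction, ETH implies the same statement for our source problem.

An instance is a system of equations, each saying that three binary variables sum to $1$. Treat the equations as digits in base $4$. No carry can occur, so the system is equivalent to a single equation $\sum_{j=1}^qa_jx_j=b$ with non-negative integer coefficients, where $\sum_ja_j<4^q$ and $b<4^q$. For $B\ge2q$, consider
\begin{equation}
\label{eq-start}
z_0^2+(z_q-b)^2+\sum_{j=1}^q(z_j-z_{j-1}-a_jx_j)^2,\qquad z_j\in[2^B],\quad x_j\in\{0,1\}.
\end{equation}
This program has value $0$ if and only if the instance is satisfiable. Let $F_B$ be its subdivision. The graph of $F_B$ is a chain of $6$-cycles in which consecutive cycles share one vertex, and it has pathwidth $2$. A {\em round} consists of applying Lemma~\ref{lem-subst} to all discrete variables other than $x_1,\dots,x_q$, and then subdividing.

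\begin{theorem}
\label{th-tw}
WMINEO is NP-hard on graphs of treewidth at most $2$.
\end{theorem}
\begin{proof}
We give a decoder for $[M^2]$ with three variables $s,s',t\in[M]$. Let $\Lambda:=4M$ and
$$
Z:=Ms+t,\qquad S:=(Ms'+t)^2,\qquad P:=(y-\Lambda s)^2+(y-\Lambda s'-2t)^2-2t^2.
$$
An assignment is valid if $s=s'$, and we set $c(Ms+t):=\Lambda s+t$. With $\Delta:=\Lambda(s'-s)$ we have
$$
P=2\Big(y-\Lambda\frac{s+s'}2-t\Big)^2+\frac12\Delta(\Delta+4t).
$$
For $s=s'$ this gives (D1). If $s\ne s'$, then $|\Delta|\ge4M$ and $0\le4t\le4M-4$, which gives (D2).

The graph of this decoder is the union of the paths $ys\omega$, $yt\omega$ and $ys't$. It is series-parallel with terminals $y$ and $\omega$, so substituting it for an edge keeps the treewidth at most $2$.

Let $B$ be the power of two with $2q\le B<4q$. Starting from $F_B$, perform $\log B$ rounds with this decoder. All domains are then $\{0,1\}$. Each round multiplies the number of edges by at most $7$, and the logarithm of the magnitude by at most a constant. Both are therefore polynomial in $q$ at the end, and Lemma~\ref{lem-final} completes the reduction.
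\end{proof}

To keep the pathwidth bounded we can afford only a constant number of rounds. We therefore need a decoder that splits a number into many digits at once.

\begin{theorem}
\label{th-pw}
Assume ETH, and fix $k\ge6$. Then WMINEO cannot be solved in time $2^{o((\log N)^{\lfloor k/2\rfloor-1})}$ on graphs of pathwidth at most $k$.
\end{theorem}
\begin{proof}
The reflected Gray code is a path $\Pi_i$ on the subsets of $\{1,\dots,i\}$. The path $\Pi_0$ is the single vertex $\emptyset$, and $\Pi_{i+1}$ is $\Pi_i$ followed by its reverse with $i+1$ added to every set. We take one variable $r_A$ for each vertex $A$ of $\Pi_i$. Say that $r$ is {\em affine with slope} $z\in\mathbb Z^i$ if $r_A=r_\emptyset+\sum_{j\in A}z_j$ for all $A$. It is important that $r_\emptyset$ is arbitrary here. The idea of computing on top of a register with arbitrary content goes back to Ben-Or and Cleve~\cite{BC92}.

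\begin{claim}
\label{claim-gray}
For all $W\ge2$ and $i\ge0$ there are an integer linear form $c_i$, injective on the vectors $z\in\mathbb Z^i$ with all $|z_j|<W$, and an admissible polynomial $P_i=2^iy^2-2yL_i(r)+Q_i(r)$, with $L_i$ a linear form, such that the following hold whenever all $r_A$ lie in $[W]$:
\begin{itemize}
\item[(a)] if $r$ is affine with slope $z$, then $P_i(y,r)=2^i(y-c_i(z))^2$ for all $y$;
\item[(b)] otherwise, $P_i(y,r)\ge1$ for all $y$.
\end{itemize}
In $Q_i$, distinct variables are multiplied only if they are adjacent in $\Pi_i$. The coefficients have $2^{O(i)}\log W$ bits and can be computed in time polynomial in $2^i\log W$.
\end{claim}
\begin{proof}
Take $P_0:=y^2$ and $c_0:=0$. Suppose that $P_i$ and $c_i(z)=\sum_j\lambda_jz_j$ are given. Split the variables on $\Pi_{i+1}$ into $r'_A:=r_A$ and $r''_A:=r_{A\cup\{i+1\}}$, for $A\subseteq\{1,\dots,i\}$. Let $A^*$ be the last vertex of $\Pi_i$, and put
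$$
t:=r''_{A^*}-r'_{A^*},\qquad
X:=\sum_{j=1}^i\lambda_j\Big((r''_{\{j\}})^2-(r''_\emptyset)^2-(r'_{\{j\}})^2+(r'_\emptyset)^2\Big).
$$
For an integer $\Lambda\ge2W$ to be chosen, define $c_{i+1}(z,z_{i+1}):=\Lambda c_i(z)+z_{i+1}$ and
$$
P_{i+1}(y,r):=\Lambda^2P_i(y/\Lambda,r')+\Lambda^2P_i(y/\Lambda,r'')+2^{i+1}\big(t^2-2ty+\Lambda X\big).
$$
Then $c_{i+1}$ is injective on the required set, and $P_{i+1}$ has the required form. The only new product of distinct discrete variables comes from $t^2$, and it lies on the middle edge of $\Pi_{i+1}$.

Fix $r$ and complete the square: $P_i(u,r')+P_i(u,r'')=2^{i+1}(u-u_0)^2+\theta$, where $u_0=(L_i(r')+L_i(r''))/2^{i+1}$. This gives
\begin{equation}
\label{eq-gray}
P_{i+1}(y,r)=2^{i+1}(y-\Lambda u_0-t)^2+2^{i+1}\Lambda(X-2tu_0)+\Lambda^2\theta .
\end{equation}
If $r$ is affine, then its slope is $(z,t)$, where $z$ is the common slope of $r'$ and $r''$. Hence $u_0=c_i(z)$ and $\theta=0$. The $j$th bracket in $X$ equals $2tz_j$, so $X=2tu_0$, and (a) follows.

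If $r$ is not affine, then either one of $r',r''$ is not affine, or $i\ge1$ and they are affine with distinct slopes $z',z''$. In the first case $\theta\ge1$ by induction. In the second, $\theta=2^{i-1}(c_i(z')-c_i(z''))^2\ge1$. Thus (b) follows from~\eqref{eq-gray} if $\Lambda\ge1+2^{i+1}|X-2tu_0|$ for all $r$. The right-hand side does not depend on $\Lambda$. Bounding it term by term gives a suitable $\Lambda$ that is polynomial in $2^i$, $W$ and the largest coefficient of $P_i$ and $c_i$ in absolute value. So each step multiplies the bit length by at most a constant.
\end{proof}

\begin{claim}
\label{claim-decoder}
For $M\ge g\ge2$ there is a decoder for $[M^g]$ with $2^g-1$ discrete variables, each with domain $[M]$ or $[M^2]$, that induce a subgraph of a path. Its coefficients have $2^{O(g)}\log M$ bits.
\end{claim}
\begin{proof}
Take $P:=P_g$ with $W=M^2$, and substitute $r_\emptyset:=0$. Give the variables $r_{\{j\}}$ the domain $[M]$, and the others the domain $[M^2]$. The valid assignments are the affine ones. Since $g(M-1)<M^2$, their slopes are exactly the vectors $z\in[M]^g$. Put
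$$
Z:=\sum_jM^{j-1}r_{\{j\}},\qquad
S:=\sum_jM^{2j-2}r_{\{j\}}^2+\sum_{i<j}M^{i+j-2}\big(r_{\{i,j\}}^2-r_{\{i\}}^2-r_{\{j\}}^2\big),
$$
and $c(\sum_jM^{j-1}z_j):=c_g(z)$. On a valid assignment the bracket equals $2z_iz_j$, so $S=Z^2$. Claim~\ref{claim-gray} gives the rest.
\end{proof}

Let $d:=\lfloor k/2\rfloor-1\ge2$, $g:=\lceil(2q)^{1/d}\rceil$ and $B:=g^d$. Starting from $F_B$, perform $d-1$ rounds with the decoders of Claim~\ref{claim-decoder}. After $i$ rounds, every discrete variable other than $x_1,\dots,x_q$ has a domain of size $2^{2^ag^{d-i}}$ for some integer $0\le a\le i$. For $i\le d-2$ this size has the form $M^g$ with $M\ge2^g$, so the next round is possible. At the end, all domains have size $2^{O(g)}$. Each round multiplies the number of edges and the logarithm of the magnitude by at most $2^{O(g)}$.

Now apply Lemma~\ref{lem-final}. As $d$ is fixed, the whole reduction takes time $2^{O(g)}=2^{o(q)}$, and in particular $N\le2^{O(g)}$. By $(*)$, each round adds at most $2$ to the pathwidth, so
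$$
\pw(G)\le2+2(d-1)+2\le k.
$$
An algorithm with running time $2^{o((\log N)^d)}$ would therefore solve the source problem in time $2^{o(g^d)}=2^{o(q)}$.
\end{proof}

The same tools give a lower bound for the problem exactly as it is posed in~\cite{CFJ08}.

\begin{theorem}
\label{th-unary}
Assume ETH. There is no function $f$ such that MINEO can be solved in time $f(k)\,m^{o(k)}$ on planar multigraphs with $m$ edges and pathwidth at most $k$.
\end{theorem}
\begin{proof}
Fix $k$, and split the clauses into $k$ groups of size at most $\lceil q/k\rceil$. Reading each group in base $4$ gives equations $\sum_ja_{ij}x_j=b_i$ for $1\le i\le k$, with $\sum_ja_{ij}<4^{\lceil q/k\rceil}$. Put $\alpha_{i,2j-1}:=a_{ij}+1$ and $\alpha_{i,2j}:=-1$.

For $1\le i\le k$, take variables $z_{i,0},\dots,z_{i,2q}\in[4^{\lceil q/k\rceil}+1]$ and binary variables $x_{i,1},\dots,x_{i,2q}$. Let $x_{0,2j-1}$ and $x_{0,2j}$ both stand for $x_j$. Consider the equations
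$$
z_{i,0}=0,\qquad z_{i,2q}=b_i,\qquad z_{i,l}-z_{i,l-1}=\alpha_{i,l}\,x_{i-1,l},\qquad z_{i,l}-z_{i,l-1}=\alpha_{i,l}\,x_{i,l}.
$$
As $\alpha_{i,l}\ne0$, they force $x_{i,l}=x_{i-1,l}$. So they have a solution if and only if the instance is satisfiable. Let $F$ be the sum of their squared residuals.

The graph of $F$ is planar: draw the paths $z_{i,0}\cdots z_{i,2q}$ as rows, put the $x_j$ above the first row, and put $x_{i,l}$ just below the edge $z_{i,l-1}z_{i,l}$. A sweep from left to right shows that its pathwidth is $O(k)$. Subdivision and Lemma~\ref{lem-final} give a planar weighted graph of pathwidth $O(k)$ with $m\le(kq)^{O(1)}2^{O(q/k)}$, where the implied constants are absolute. Replace the weights by parallel edges. For any $\delta>0$ and a large enough $k$, the assumed algorithm then solves the source problem in time $O(2^{\delta q})$.
\end{proof}

Entropy entered these arguments only in the last paragraph of the proof of Lemma~\ref{lem-binary}. Since $\sum_v(D+\sigma(v))^2$ and $\sum_v\sigma(v)^2$ differ by a constant, the three theorems also hold for maximizing the sum of the squared in-degrees.

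\section{Algorithms}
\label{sec-algo}

In this section, $\psi:\{0,\dots,m\}\to\mathbb Q$ is a convex function, meaning that its second differences are non-negative. We assume that it can be evaluated in time polynomial in $N$.

\begin{theorem}
\label{th-algo}
For fixed $k$, an orientation maximizing $\sum_v\psi(\rho(v))$ in a weighted graph of pathwidth at most $k$ can be found in time $2^{O((\log n)^{\lceil k/2\rceil+1})}N^{O(1)}$.
\end{theorem}

The second differences of $a\mapsto a\log a$ on $\{0,\dots,m\}$ are at least $1/m$. Rounding this function with error at most $\min\{1/(4m),\varepsilon/(2n)\}$ therefore gives a convex $\psi$, and any maximizer for $\psi$ has entropy at most $\OPT(G)+\varepsilon$. We obtain:

\begin{cor}
\label{cor-algo}
For fixed $k$, WMINEO can be solved in time $2^{O((\log N)^{\lceil k/2\rceil+1})}$ on graphs of pathwidth at most $k$.
\end{cor}

As is usual in convex maximization (see~\cite{OR04}), we replace $\psi$ at some vertices by linear functions. For a set $T\subseteq V$ of {\em terminals}, a vector $y\in\mathbb R^T$ and an orientation $o$ with in-degrees $\rho_o$, let
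$$
\val_{G,T}(o,y):=\sum_{v\in T}y_v\rho_o(v)+\sum_{v\notin T}\psi(\rho_o(v)).
$$
Fix an order and a reference direction for the edges, so that orientations of any edge set can be compared lexicographically. The {\em best} orientation for $y$ is the lexicographically first one of maximum value. Let $\cO(G,T)$ be the set of orientations that are best for some $y$.

\begin{lemma}
\label{lem-restrict}
Let $G'$ be a subgraph of $G$. Let $T'\subseteq V(G')$ contain $T\cap V(G')$ and every vertex of $G'$ incident to an edge of $G$ outside $G'$. Then every member of $\cO(G,T)$ restricts to a member of $\cO(G',T')$.
\end{lemma}
\begin{proof}
Let $o$ be best for $y$. For $v\in T'$, let $y'_v:=y_v$ if $v\in T$, and otherwise let $y'_v$ be a subgradient of $\psi$ at $\rho_o(v)$. Let $o'$ be the restriction of $o$ to $G'$, and let $o''$ be the best orientation of $G'$ for $y'$. By convexity, replacing $o'$ with $o''$ inside $o$ increases the value by at least
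$$
\val_{G',T'}(o'',y')-\val_{G',T'}(o',y')\ge0.
$$
If $o''\ne o'$, then either this difference is positive or $o''$ precedes $o'$ lexicographically. Both contradict the choice of $o$.
\end{proof}

\begin{lemma}
\label{lem-count}
Fix $p$ and $t$. If $|T|\le t$ and $G-T$ has a path decomposition with bags of size at most $p$, then $\log|\cO(G,T)|=O((\log n)^{\lfloor p/2\rfloor+1})$, uniformly in the weights and in $\psi$.
\end{lemma}
\begin{proof}
Let $\mu(p,t)$ be the maximum of $|\cO(G,T)|$ over all such instances with at most $n$ vertices. For $p=0$ all vertices are terminals, so $\mu(0,t)\le2^{t^2}$. Now let $p\ge1$ and $T\neq V$. We cut $G$ into a chain of pieces of bag size $p-1$, in such a way that the cuts are covered by few pieces of bag size $p-2$. This drop by two is the source of the exponent $p/2$.

Represent the vertices $v\notin T$ by closed intervals $I_v$ with distinct endpoints, such that adjacent vertices have intersecting intervals and no point lies in more than $p$ intervals. For a closed interval $J$, let $G_J$ be the subgraph induced by $T$ and the vertices whose intervals meet $J$. Let $T_J$ consist of $T$ and the vertices whose intervals contain an endpoint of $J$. Then $|T_J|\le t':=t+2p$. The other vertices of $G_J$ have their intervals inside $J$, so Lemma~\ref{lem-restrict} applies to $(G_J,T_J)$. If $J$ is contained in $j$ of the intervals $I_v$, then $G_J-T_J$ has bags of size at most $p-j$. In that case the members of $\cO(G,T)$ have at most $\mu(p-j,t')$ restrictions to $G_J$.

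Let $J_1,\dots,J_s$ be the inclusion-maximal intervals among the $I_v$, from left to right. Partition $V\setminus T$ into $V_1,\dots,V_s$ so that $I_v\subseteq J_i$ for $v\in V_i$. Let $F_i$ be the set of edges with an end in $V_i$, and add the edges inside $T$ to $F_1$. For $0\le i\le s$, let $C_i$ be the set of edges between $V_1\cup\dots\cup V_i$ and $V_{i+1}\cup\dots\cup V_s$.

The edges of $F_i$ lie in $G_{J_i}$. An edge between $V_a$ and $V_b$, with $a<b$, lies in $G_{J_a\cap J_b}$. If such an edge exists, then $J_a,\dots,J_b$ have a common point, so $b-a<p$. Hence $C_i$ is covered by at most $p^2$ graphs $G_{J_a\cap J_b}$. It follows that the members of $\cO(G,T)$ have at most $\alpha$ restrictions to $C_i$, and at most $\beta$ restrictions to $E_i:=C_{i-1}\cup F_i\cup C_i$, where
$$
\alpha:=\begin{cases}1&\text{if }p=1,\\ \mu(p-2,t')^{p^2}&\text{if }p\ge2,\end{cases}
\qquad\qquad\beta:=\alpha^2\mu(p-1,t').
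$$

Form a digraph with layers $0,\dots,s$. The nodes of layer $i$ are these restrictions to $C_i$. Each restriction to $E_i$ is an arc, joining the nodes that it induces in layers $i-1$ and $i$. Its length is the sum of $\psi(\rho(v))$ over $v\in V_i$, plus, for each edge of $F_i$ entering a terminal $v$, the weight of that edge times $y_v$. This is an affine function of $y$.

An edge between $V_a$ and $V_b$ lies in $E_a,\dots,E_b$ and in $C_a,\dots,C_{b-1}$, so the arcs of a path agree on its direction. Thus each path from layer $0$ to layer $s$ is an orientation of $G$, its length is the value of that orientation, and all members of $\cO(G,T)$ occur. Compare paths with the same ends by length, and break ties lexicographically. Subpaths of best paths are then best paths.

We count the best paths by repeated doubling, in the manner of Gusfield~\cite{G80} and Mulmuley~\cite{M99}. Recall that $h$ affine functions of at most $t$ variables have at most $(2h+1)^t$ sign patterns. First partition $\mathbb R^T$ by the signs of the at most $n\beta^2$ differences between lengths of parallel arcs. In each part, the best arc between any two nodes is fixed.

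Next, suppose that the layers are divided into blocks, with consecutive blocks sharing a layer. Suppose also that in each part the best paths across each block are fixed, for all pairs of end nodes. Merge the blocks in pairs. Within one part, a best path across a merged block is one of at most $\alpha$ fixed candidates, one for each middle node. So all these best paths are determined by the signs of at most $n\alpha^4$ affine functions, and we refine the part accordingly. After $\lceil\log n\rceil$ steps a single block remains. Therefore
$$
|\cO(G,T)|\le(2n\beta^2+1)^t\,(2n\alpha^4+1)^{t\lceil\log n\rceil}.
$$
For $p=1$ there is only one candidate at each merge, so the second factor can be omitted and $\log\mu(1,t)=O(\log n)$. For $p\ge2$ we get
$$
\log\mu(p,t)=O\big((\log n)^2+\log\mu(p-1,t')+\log n\cdot\log\mu(p-2,t')\big).
$$
The lemma follows by induction on $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-algo}.]
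Compute a path decomposition of width at most $k$, which takes linear time for fixed $k$~\cite{B96}, and order the vertices by first appearance. Let $G_i$ be induced by the first $i$ vertices, and let $T_i$ be the set of vertices of $G_i$ with a neighbor outside $G_i$. For $i<n$, the set $T_i$ shares a bag with the next vertex, so $|T_i|\le k$.

We compute the sets $\cO(G_i,T_i)$ in turn. By Lemma~\ref{lem-restrict}, each member of $\cO(G_{i+1},T_{i+1})$ is one of the at most $2^k$ extensions of a member of $\cO(G_i,T_i)$. Consequently, such a candidate belongs to $\cO(G_{i+1},T_{i+1})$ if and only if it beats all other candidates for some $y$. This is a system of strict and weak linear inequalities, which can be tested in polynomial time. Lemma~\ref{lem-count} with $p=k+1$ bounds the sizes of all these sets by $2^{O((\log n)^{\lceil k/2\rceil+1})}$. Finally $T_n=\emptyset$, and the unique member of $\cO(G,\emptyset)$ is optimal.
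\end{proof}

Two further observations show that the graph classes in Theorems~\ref{th-tw} and~\ref{th-pw} cannot be narrowed in the obvious ways.

First, the algorithm above is polynomial on graphs of bounded treedepth. Let $\nu(d,t)$ be the maximum of $|\cO(G,T)|$ when $G$ has at most $n$ vertices, $|T|\le t$ and $G-T$ has treedepth at most $d$. Each component of $G-T$ has a vertex whose removal leaves treedepth at most $d-1$. Making this vertex a terminal in Lemma~\ref{lem-restrict} leaves at most $\nu(d-1,t+1)$ candidate orientations for the edges meeting the component. For a given $y$ the components are optimized independently, so counting sign patterns gives
$$
\nu(d,t)\le2^{t^2}\big(2n\,\nu(d-1,t+1)^2+1\big)^t.
$$
This is polynomial in $n$ for fixed $d$ and $t$.

Second, WMINEO is polynomial on bipartite graphs, so treewidth $2$ cannot be lowered to $1$ unless $\mathrm{P}=\mathrm{NP}$. Describe an orientation by the set $Y$ of edges pointing into the first side. Each term $\psi(\rho(v))$ is a convex function of a non-negative weighted sum over $Y$ or over $E\setminus Y$, and hence is supermodular in $Y$. A supermodular function can be maximized in polynomial time~\cite{GLS81}. This also covers subgraphs of hypercubes, which form the haplotyping application described in~\cite{CFJ08}.

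We leave one question open. By Theorem~\ref{th-tw}, WMINEO is NP-hard on every minor-closed class that contains all graphs of treewidth $2$. Can it be solved in quasi-polynomial time on every other minor-closed class?

\end{document}
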